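# A Short Proof of Exact Recovery in the Cosparse Analysis Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam, Davies, Elad and Gribonval showed that one condition, the analysis Exact Recovery Condition (ERC), lets both analysis $\ell_1$-minimization and Greedy Analysis Pursuit (GAP) recover a cosparse signal. Their two proofs are separate. One goes through a null space characterization, and the other solves a constrained least squares problem using Lagrange multipliers.

We derive both guarantees from a single matrix of feasible directions. Moving along these directions gives the $\ell_1$ result in one inequality. Testing the least squares residual against them gives the key identity for GAP in one line, for all iterations at once. We also settle the boundary value of the selection factor, where the original statement needs a qualification.

**Keywords:** Analysis Model, Cosparsity, Greedy Algorithms, $\ell_1$-minimization, Exact Recovery Condition.

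## 1. Introduction

A signal $x_0\in\mathbb R^d$ cannot be determined from $m<d$ linear measurements $y=Mx_0$ without a model. The synthesis model supposes that $x_0$ is built from a few atoms of a dictionary. The analysis model supposes instead that $x_0$ is orthogonal to many rows of an operator $\Omega\in\mathbb R^{p\times d}$. The zero set of $\Omega x_0$ is called the *cosupport* of $x_0$.

When can a practical algorithm find such a signal? For the synthesis model, Tropp's ERC [2] gives an answer that covers both $\ell_1$-minimization and Orthogonal Matching Pursuit (OMP). The main theorem of Nam, Davies, Elad and Gribonval [1, Theorem 10, together with Corollary 8] is its analysis counterpart. Throughout, our statement numbers and comments refer to the June 2011 preprint of [1]. We address the following topics.

1. **Feasible directions:** Section 2 introduces the matrix $Z$ on which both proofs rest.
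2. **Recovery guarantees:** After recalling the algorithms in Section 3, we prove the two guarantees in Sections 4.1 and 4.2, with the hypotheses and iteration count of [1]. Only elementary linear algebra is used.
3. **The boundary case:** The statement in [1] allows the selection factor to equal the ERC constant, but its proof needs a strict inequality. In Section 4.3 we prove the equality case whenever the output of GAP is uniquely defined, and show that this proviso cannot be dropped.
4. **Analysis and synthesis:** As a by-product, Section 4.4 identifies the analysis ERC with Tropp's ERC for an explicit dictionary.

The appendices give short proofs of two further results of [1]: the null space characterization and the dimension bounds for finite differences. Neither they nor Section 4.4 are used in the main proof.

**Related Work.** The closest work is [1] itself, and we know of no other proof of its GAP guarantee. The identity in our Lemma 2 is theirs [1, Lemma 9]. They obtain it by introducing and eliminating a Lagrange multiplier, inverting a Gram matrix to solve for the estimation error, and substituting back. They then reapply it to a sequence of reduced operators and compare the resulting norms. Our proof needs none of these steps. The substitution behind $Z$ appears in their $\ell_1$ argument [1, Appendix A], and our contribution is to use it to supply test directions for GAP. The induction on correct selections follows Tropp [2], and bounding an $\ell_1$-norm by means of a sign vector is a standard device; see Fuchs [3].

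Later work studies other conditions for $\ell_1$-minimization [4, 5] and other greedy methods [6, 7]. The reduction in Section 4.4 has close precedents. Annihilating a subspace to obtain a sparse recovery problem is used by Candès and Tao [8]. Cleju, Jafari and Plumbley [9] recast analysis recovery as synthesis recovery. Kallummil and Kalyani [10] describe a greedy robust regression method as OMP applied after a projection.

## 2. A Closer Look at the Feasible Signals

Let $M\in\mathbb R^{m\times d}$ have rank $m<d$, and let the columns of $N^\top$ be a basis of $\operatorname{Null}(M)$. The operator $\Omega$ is arbitrary, and $\Omega_S$ denotes its rows indexed by $S$. We call $x$ *feasible* if $Mx=y$, where $y=Mx_0$.

Fix $\Lambda\subseteq\{1,\dots,p\}$. As in [1], we assume in Sections 2–4 that
$$
\Omega_\Lambda x_0=0\qquad\text{and}\qquad A:=\Omega_\Lambda N^\top\ \text{ has full column rank } d-m .
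$$
Define
$$
R:=(N\Omega_\Lambda^\top)^\dagger N\Omega_{\Lambda^c}^\top,\qquad
\rho:=\|R\|_{\infty\to\infty}=\max_{i\in\Lambda}\sum_{j\in\Lambda^c}|R_{ij}| .
$$
The *analysis ERC* is the condition $\rho<1$.

Where does $R$ come from? Put $Z:=N^\top A^\dagger$, and let $P:=AA^\dagger$ be the orthogonal projector onto the range of $A$. Directly from these definitions,
$$
MZ=0,\qquad \Omega_\Lambda Z=P,\qquad \Omega_{\Lambda^c}Z=R^\top. \tag{1}
$$
A feasible signal has the form $x=x_0+N^\top w$, so that $\Omega_\Lambda x=Aw$. Since $A^\dagger A=I$, every feasible $x$ satisfies
$$
x=x_0+Zu\quad\text{and}\quad Pu=u,\qquad\text{where } u:=\Omega_\Lambda x. \tag{2}
$$

## 3. Pursuit algorithms

### 3.1 Analysis $\ell_1$-minimization

The convex approach is to solve
$$
\min_x\ \|\Omega x\|_1\quad\text{subject to}\quad Mx=y. \tag{3}
$$

### 3.2 Greedy Analysis Pursuit

GAP maintains a set $S$ of rows and solves
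$$
\min_x\ \|\Omega_Sx\|_2^2\quad\text{subject to}\quad Mx=y. \tag{4}
$$
The *residual* of $x$ on $S$ is the vector $r\in\mathbb R^p$ that equals $\Omega x$ on $S$ and zero elsewhere. By the orthogonality principle of least squares, all solutions of (4) have the same residual, and a feasible $x$ is a solution if and only if
$$
\langle r,\Omega z\rangle=0\qquad\text{for all } z\in\operatorname{Null}(M). \tag{5}
$$

Given a selection factor $t\in(0,1]$, the algorithm starts from $S=\{1,\dots,p\}$ and repeats the following steps. Each removal counts as one iteration.

- **Estimate:** Find a solution $\hat x$ of (4), with residual $r$.
- **Test:** If $r=0$, stop and return $\hat x$.
- **Remove:** Delete from $S$ every $i$ with $|r_i|\ge t\|r\|_\infty$.

*Conventions.* Selection is among the rows still in $S$, as in the description and the proof in [1]. The test $r=0$ is the exact form of the small-coefficient stopping rule of [1, Section 4.2]. The iteration caps $p-|\Lambda|$ and $p-d+m$ also proposed there are at least $|\Lambda^c|$, so they do not cut short the runs considered below.

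## 4. Theoretical analysis

### 4.1 Recovery by $\ell_1$-minimization

The first guarantee comes from multiplying $\Omega Z$ by a vector.

**Theorem 1** (cf. [1, Corollary 8]). *Let $s=\operatorname{sign}(\Omega_{\Lambda^c}x_0)$. If $\|Rs\|_\infty<1$, and in particular if $\rho<1$, then $x_0$ is the unique solution of (3).*

*Proof.* Let $x\ne x_0$ be feasible. By (2), $x=x_0+Zu$ with $u=\Omega_\Lambda x\neq0$. By (1),
$$
\|\Omega x\|_1\ \ge\ \|u\|_1+\langle s,\ \Omega_{\Lambda^c}x_0+R^\top u\rangle\ \ge\ \|\Omega x_0\|_1+(1-\|Rs\|_\infty)\|u\|_1\ >\ \|\Omega x_0\|_1. \qquad\square
$$

### 4.2 Recovery by GAP

The second guarantee comes from the transpose of the same matrix.

**Lemma 2.** *For every $S\supseteq\Lambda$, the residual of a solution $\hat x$ of (4) satisfies $r_\Lambda=-R\,r_{\Lambda^c}$.*

*Proof.* Here $r_\Lambda=\Omega_\Lambda\hat x$, and the columns of $Z$ lie in $\operatorname{Null}(M)$. Using (5), (1) and (2) in turn,
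$$
0=(\Omega Z)^\top r=P\,r_\Lambda+R\,r_{\Lambda^c}=r_\Lambda+R\,r_{\Lambda^c}. \qquad\square
$$

**Theorem 3** (cf. [1, Theorem 10]). *Suppose that $\rho<1$, and let $t\in(0,1]$ satisfy $t\ge\rho$. Then GAP stops after at most $|\Lambda^c|$ iterations. Moreover:*

*(a) If $t>\rho$, it returns $x_0$.*

*(b) If $t=\rho$, then $x_0$ solves the final problem (4). Thus GAP returns $x_0$ whenever its output is uniquely defined.*

*Proof for $t>\rho$.* Suppose that $S\supseteq\Lambda$, as is true at the start. If $r=0$, then $\Omega_\Lambda\hat x=0$, so $\hat x=x_0$ by (2). If $r\ne0$, Lemma 2 gives
$$
\|r_\Lambda\|_\infty\le\rho\|r\|_\infty<t\|r\|_\infty .
$$
The iteration therefore removes no index of $\Lambda$, and $S\supseteq\Lambda$ persists. It does remove the index of a largest entry of $r$, which must lie in $\Lambda^c$. This can happen at most $|\Lambda^c|$ times. $\square$

This completes the proof in every case covered by the argument of [1].

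### 4.3 The boundary case $t=\rho$

What changes at $t=\rho$? A tie may now remove a row of $\Lambda$. We show that such a row leaves together with all the rows to which $R$ couples it, so that its loss does not affect later residuals.

*Proof of Theorem 3 for $t=\rho$.* We maintain the following property, which is vacuous at the start:
$$
R_{ij}=0\qquad\text{for all } i\in\Lambda\setminus S,\ \ j\in S\setminus\Lambda. \tag{6}
$$
Assume (6), and let $\tilde x$ solve (4) for the set $S\cup\Lambda$, with residual $\tilde r$. By Lemma 2 and (6), $\tilde r$ vanishes on $\Lambda\setminus S$. Hence $\tilde r$ is also the residual of $\tilde x$ on $S$, and (5) shows that $\tilde x$ solves (4) for $S$. The residual computed by GAP is therefore $r=\tilde r$, and
$$
\Omega_\Lambda\tilde x=r_\Lambda=-R\,r_{\Lambda^c}.
$$

If $r=0$, then $\tilde x=x_0$ by (2), so $x_0$ solves the final problem.

If $r\neq0$, then $\|r_\Lambda\|_\infty\le\rho\|r\|_\infty<\|r\|_\infty$. A largest entry of $r$ thus has its index in $\Lambda^c$, and this index is removed. If some $i\in\Lambda$ is removed too, then
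$$
\rho\|r\|_\infty\le|r_i|\le\sum_{j\in\Lambda^c}|R_{ij}|\,|r_j|\le\rho\|r\|_\infty .
$$
Equality forces $|r_j|=\|r\|_\infty$ whenever $R_{ij}\ne0$. All such $j$ are removed in the same iteration, so (6) persists. Since each iteration removes an index of $\Lambda^c$, there are at most $|\Lambda^c|$ iterations. $\square$

**Remark 4.** The proviso in (b) is necessary. Take
$$
\Omega=I_2,\qquad M=(-1\ \ \ 2),\qquad x_0=(0,5)^\top,\qquad\Lambda=\{1\}.
$$
With $N=(2\ \ 1)$ we get $A=2$ and $\rho=1/2$. The first estimate is $(-2,4)^\top$, so for $t=1/2$ both rows are removed. Every feasible signal then solves (4), and even the solution of least norm differs from $x_0$. Thus the case $t=\rho$ of [1, Theorem 10] is true if the $\arg\min$ defining GAP is understood to be unique, and false without such a proviso.

### 4.4 The analysis ERC as a synthesis ERC

The two conditions are contrasted in [1, Section 5.3]. The identities (1) also give an exact link between them.

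Let $\Phi$ be the orthogonal projector of $\mathbb R^p$ onto $V^\perp$, where $V=\Omega\operatorname{Null}(M)$. We regard $\Phi$ as a dictionary with unnormalized atoms, and subscripts on $\Phi$ select columns. The vector $b=\Phi\Omega x$ is the same for all feasible $x$.

**Proposition 5.** *For every $S$, the residual $r$ of (4) is the component of $b$ orthogonal to the columns of $\Phi_{S^c}$, and $\Phi^\top r=r$. Moreover, $\Phi_{\Lambda^c}$ has full column rank and*
$$
\Phi_{\Lambda^c}^\dagger\Phi_\Lambda=-R^\top .
$$

*Proof.* By (5), $r\in V^\perp$, so $\Phi^\top r=\Phi r=r$. Consequently $\Phi_{S^c}^\top r=r_{S^c}=0$, while $b-r=\Phi(\Omega\hat x-r)$ lies in the range of $\Phi_{S^c}$. This proves the first assertion.

Since $A$ is injective, no nonzero vector of $V$ vanishes on $\Lambda$, so $\Phi_{\Lambda^c}$ is injective. The columns of $I-P$, extended by zero on $\Lambda^c$, lie in $V^\perp$ and are fixed by $\Phi^\top\Phi=\Phi$. Hence $\Phi_{\Lambda^c}^\top\Phi_\Lambda(I-P)=0$. By (1), the equation $\Phi\Omega Z=0$ reads $\Phi_\Lambda P=-\Phi_{\Lambda^c}R^\top$. Together these give $\Phi_{\Lambda^c}^\dagger\Phi_\Lambda=\Phi_{\Lambda^c}^\dagger\Phi_\Lambda P=-R^\top$. $\square$

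So GAP is OMP on $(\Phi,b)$, with every atom selected whose absolute inner product with the residual is at least $t$ times the largest. Also, $\rho=\|\Phi_{\Lambda^c}^\dagger\Phi_\Lambda\|_{1\to1}$ is Tropp's constant for the support $\Lambda^c$.

## 5. Conclusions and Further Work

Both recovery guarantees of [1] follow from the fact that $\Omega Z$ has blocks $P$ and $R^\top$. This matrix describes how the analysis coefficients of a feasible signal can move, and its transpose constrains the least squares residual. We have treated only noiseless measurements. A natural next question is how much of the stability theory of OMP transfers to GAP through Proposition 5.

## Appendix A. Proof of the null space characterization

No rank assumption is needed here.

**Theorem 6** ([1, Theorem 7]). *Let $\Lambda$ be the cosupport of some signal $x_*$. Every $x_0$ with cosupport $\Lambda$ is the unique solution of (3) for $y=Mx_0$ if and only if*
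$$
|\langle\Omega_{\Lambda^c}z,\operatorname{sign}(\Omega_{\Lambda^c}x)\rangle|<\|\Omega_\Lambda z\|_1 \tag{7}
$$
*for all $x\in\operatorname{Null}(\Omega_\Lambda)$ and all nonzero $z\in\operatorname{Null}(M)$.*

There are finitely many sign vectors, so this is equivalent to the formulation in [1] with a supremum over $x$.

*Proof.* If $x_0$ has cosupport $\Lambda$, then
$$
\|\Omega(x_0+z)\|_1-\|\Omega x_0\|_1\ \ge\ \|\Omega_\Lambda z\|_1+\langle\Omega_{\Lambda^c}z,\operatorname{sign}(\Omega_{\Lambda^c}x_0)\rangle,
$$
with equality for small $z$. By scaling $z$ and changing its sign, we see that $x_0$ is the unique solution exactly when (7) holds for $x=x_0$ and all nonzero $z\in\operatorname{Null}(M)$.

It remains to extend (7) from these signals to every $x\in\operatorname{Null}(\Omega_\Lambda)$. For small $\varepsilon>0$, both $x\pm\varepsilon x_*$ have cosupport $\Lambda$, and their sign vectors average to that of $x$. The triangle inequality finishes the proof. $\square$

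## Appendix B. Proof of the finite difference bounds

Let $\Omega$ take the differences across the horizontal and vertical edges of an $n\times n$ pixel grid, so that $d=n^2$ and $p=2n(n-1)$. The uniqueness results of [1] for this operator rest on estimates of
$$
\kappa(\ell):=\max_{|\Lambda|\ge\ell}\dim\operatorname{Null}(\Omega_\Lambda)=d-\min_{|\Lambda|\ge\ell}\operatorname{rank}\Omega_\Lambda .
$$
The nearly square configuration used below is from [1]. For another treatment, which also covers three dimensions, see [11].

**Proposition 7** (the bounds of [1, Proposition 6]). *For $1\le\ell\le p$,*
$$
d-\ell/2-\sqrt{\ell/2}-1\ \le\ \kappa(\ell)\ \le\ d-\ell/2 .
$$

*Proof.* In any edge set $\Lambda$, at least half of the edges have the same direction. These edges form disjoint paths, so their rows are linearly independent. Thus $\operatorname{rank}\Omega_\Lambda\ge|\Lambda|/2$, which gives the upper bound.

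For the lower bound, let $a\ge2$ be the least integer with $2a(a-1)\ge\ell$. Then $a\le n$ and $2(a-1)(a-2)\le\ell-1$, whence $a<\sqrt{\ell/2}+3/2$.

List the pixels of an $a\times a$ block row by row. Counting the left and upper neighbours of each pixel within the block shows that the first $q$ pixels span at least $2q-2a$ edges. Take the largest $q$ for which they span at most $\ell-1$ edges. Then $q<a^2$ and
$$
q\le(\ell-1)/2+a<\ell/2+\sqrt{\ell/2}+1 .
$$
The first $q+1$ pixels span at least $\ell$ edges. Each corresponding row is supported on these pixels and has entries summing to zero, so these rows have rank at most $q$. Hence $\kappa(\ell)\ge d-q$. $\square$
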